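# Polynomial-time structural pursuit over multiple well-conditioned graphs at the pooled resolution

Claude

*Autonomous unpublished manuscript*

## Summary

We study exact recovery of the zero entries and the equal entries of $L$ precision matrices of size $p\times p$, from $n$ observations per matrix. Zhu, Shen and Pan bounded the error probability of the global maximizer of a non-convex constrained likelihood. Their bound deteriorates with the number of changes between the matrices, and their proof needs $n$ to exceed the total number of edges.

We remove both restrictions with a polynomial-time method. Suppose that the samples are independent and sub-Gaussian, that the eigenvalues lie in a known fixed range, and that entries are compared along a serial or a complete graph. For a given $\eta\le 1$, suppose that each change has size at least $\eta$ and that each cluster of equal nonzero entries has Euclidean norm at least $\eta$. Then both structures are recovered with probability at least $1-e^{-cn\eta^2}$ once
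$$n\ge C\{\eta^{-2}\log(pL)+\log^2L\}.$$
For Gaussian data a refit then gives the oracle estimator. No separate condition is placed on the degrees or on the numbers of edges and changes, and single entries may be as small as $\eta/\sqrt L$. A lower bound shows that the exponent and the first term of the sample size are optimal up to constants. For other comparison graphs, $\eta^2$ is divided by the local independence number of the graph.

**Key Words:** Multiple networks, sparseness and clustering, oracle estimator, minimax rate, stochastic approximation.

## 1 Introduction

Networks observed under related conditions tend to agree on most connections and to differ on a few. For Gaussian graphical models this suggests estimating two structures at once: which entries of the precision matrices vanish, and which coincide across conditions. Joint estimation should pay off, because an edge that is invisible in each sample may be detectable in the pooled data.

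Zhu, Shen and Pan [20] maximize the likelihood subject to bounds on the number of nonzero entries and on the number of unequal neighboring entries. Their Theorems 4 and 5 state that, with both bounds set to their true values, a global maximizer differs from the oracle estimator with probability at most
$$\exp(-cnC_{\min}+2\log d+\log S^*).\tag{1}$$
Here $d=Lp(p-1)/2$, $C_{\min}$ is a Hellinger separation, and $S^*$ counts candidate clusterings. For serially ordered matrices with $d_0$ nonzero entries and $g_0$ changes, they bound $\log S^*$ by $2g_0\max\{\log(d_0/g_0),1\}$.

This result leaves four gaps. First, the required sample size grows with $g_0$. Second, the proof uses $nC_{\min}\gtrsim d_0\log^2p$ to verify its entropy condition (29). Some limit on $d_0$ is unavoidable for that estimator: if $L=1$, $p\ge n$ and $d_0\ge n(n-1)/2$, a clique on $n$ variables is feasible and the likelihood is unbounded. Third, $C_{\min}$ is normalized by the number of omitted entries, so a weak edge gains nothing from being shared. Fourth, the algorithm in [20] finds a local solution, whereas (1) concerns a global one.

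Other work addresses parts of the problem. Convex penalties for similar entries are studied in [4, 13, 17], and pooling under a shared support in [2, 11]. Fattahi and Gómez [5] recover supports and changes along a serial graph in polynomial time. Their method starts from entrywise accurate estimates, obtained by inverting thresholded covariance matrices. The recent element-wise transfer method of [21] assumes irrepresentability and $n\gtrsim s^2\log p$, where $s$ is the maximum degree. For one graph, the sequential convex approximation of [14] is analyzed under $n\gtrsim d_0\log p$, and single entries are estimable at rate $s\log p/n+n^{-1/2}$ [12].

This article closes the four gaps for well-conditioned matrices. For serial and complete comparison graphs, the two used in [20], our method has error probability at most
$$\exp\{-cn\eta^2+C\log(pL)\}\qquad\text{when } n\ge C\log^2L.\tag{2}$$
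The pooled resolution $\eta$ satisfies $\eta^2\gtrsim C_{\min}$, and $\eta^2$ can exceed $C_{\min}$ by a factor of order $L$. The degrees may be far larger than $n$. We know of no earlier method, efficient or not, with this guarantee.

The ingredients have precedents. We use the column equations behind [3]. We solve them by iterate averaging [10], exploiting the fact that a constant step size leaves no stationary bias in a linear problem [1]. Models are enlarged and pruned in the spirit of [8, 19], and graphs are reduced to paths by depth-first search as in [9]. Gradient methods with tree projections appear in [18]. The main new step is Lemma 2. It controls the averaged iterates on a misspecified subspace, with a tail bound strong enough to let the same data be reused throughout the search.

Section 2 introduces the method and Section 3 gives the algorithm. Section 4 states the error bounds and a lower bound, and Section 5 discusses what remains open. Proofs are in the appendix.

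## 2 Proposed method

We observe $L$ independent samples, each consisting of $n$ independent and identically distributed vectors in $\mathbb R^p$, $p\ge2$. Sample $l$ has an unknown mean, covariance matrix $\Sigma_l$ and precision matrix $\Omega^0_l=(\omega^0_{jkl})$. Put $N=pL$.

The method has two inputs, a conditioning bound $M\ge3$ and a resolution $\eta\in(0,1]$. Throughout, $c,C,c_0,C_0,\dots$ are positive constants depending only on $M$.

### 2.1 Sparseness and clustering structures

As in [20], a known graph $\mathcal U$ has a node $(j,k,l)$ for each unordered pair $j\ne k$ and each $l$. Its edges join only nodes with the same pair. The graph is *serial* if it joins consecutive values of $l$, and *complete* if it joins all of them.

Let $\alpha$ be the largest number of pairwise non-adjacent neighbors of a node, with $\alpha=1$ if there are no edges. This local independence number is at most 2 for the serial graph and equals 1 for the complete graph.

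Delete the edges of $\mathcal U$ whose endpoints have different true values. The resulting connected components are the *clusters*, and $\omega^0_K$ denotes the value on cluster $K$. The target $\mathcal G^0$ is the partition into clusters, each labeled zero or nonzero.

### 2.2 Averaged estimating equations

We treat one column $j$ at a time. Let $\theta^0=(\Omega^0_le_j)_{l\le L}\in(\mathbb R^p)^L$, so that $\Sigma_l\theta^0_l=e_j$. The off-diagonal coordinates of $\theta^0$ are nodes of $\mathcal U$, and its $L$ diagonal coordinates are unrestricted. We call $\theta_l$ the $l$th *layer* of $\theta$.

A large cluster must be estimated to accuracy $\eta/\sqrt{|K|}$, which can be much smaller than $1/n$. Ordinary plug-in bias may therefore be too large, and we use a recursion over independent batches.

Let $T=\lceil C_1\log(2L/\eta)\rceil$ and $m=\lfloor n/(4T)\rfloor$. In each sample, replace disjoint pairs of observations by their differences divided by $\sqrt2$. This removes the mean. Form $2T$ batches of $m$ differences, with second moment matrices $S_{t,l}$, $0\le t<2T$.

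Let $\pi$ project each layer onto the Euclidean ball of radius $3M$. With $v=\pi(\theta)$, define
$$\Phi_t(\theta)_l=v_l-M^{-1}\big\{S_{t,l}v_l\,\mathbb I(v_l^TS_{t,l}v_l\le18M^3)-e_j\big\}.$$
For a linear subspace $W$ with orthogonal projection $P_W$, set
$$w_0=0,\qquad w_{t+1}=P_W\Phi_t(w_t),\qquad Y(W)=\frac1T\sum_{t=T}^{2T-1}\Phi_t(w_t).\tag{3}$$
The average is taken before projection, so $Y(W)$ also carries information about directions missing from $W$.

## 3 Computation

### 3.1 Layouts and refinement

Given $y\in(\mathbb R^p)^L$, *keep* an edge $ab$ of $\mathcal U$ if $|y_a-y_b|\le\eta/4$. Run depth-first search on the kept graph, always choosing the unvisited root or neighbor of smallest index. Write each component as a *list*, in order of first visit. These lists form the *layout* of $y$. An *interval* $I$ is a run of consecutive elements in one list. For a set $I$ of coordinates, put $u_I=\mathbf 1_I/\sqrt{|I|}$.

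A *model* on a layout consists of a set of active lists and a set of cuts between consecutive elements of active lists. We identify it with the subspace of vectors that vanish on inactive lists, are constant between cuts on active lists, and are arbitrary on the diagonal coordinates. Its dimension is $L$ plus the number of active lists plus the number of cuts. A *refinement* adds active lists or cuts.

With $\lambda=\eta/(800M^3\sqrt\alpha)$, let
$$\operatorname{Ref}(W,y)\in\operatorname*{argmin}_{W'\text{ refines }W}\ \|y-P_{W'}y\|^2+\lambda^2\dim W'.\tag{4}$$
This problem separates over lists. Dynamic programming [7] solves it in time quadratic in the length of each list.

### 3.2 The algorithm

Let $J=1+\lceil M^2\log(4M)\rceil$.

**Algorithm 1** (for each column $j$):

**Step 1.** (Initialization) If $\eta>1/N$, set $y=0$. Otherwise let $y_l$ be column $j$ of the inverse second moment matrix of all differences from sample $l$, and go to Step 3.

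**Step 2.** (Iteration) Repeat the following cycle $\lceil\log_2(M\sqrt L/\lambda)\rceil$ times.

a) Compute the layout of $y$. Let $W$ be the model without cuts in which a list $I$ is active exactly when $|\langle y,u_I\rangle|>\eta/2$.

b) Keeping this layout, repeat $J$ times: replace $W$ by $\operatorname{Ref}(W,y)$, and then $y$ by $Y(W)$.

**Step 3.** (Output) Perform a) once more. Report the lists as clusters and the active lists as nonzero.

Every evaluation of (3) uses the same batches. For a pair $j<k$ we take the answer from column $j$, which defines $\hat{\mathcal G}$.

One evaluation of (3) costs $O(npL)$ arithmetic operations, and a layout or a refinement costs $O(pL^2)$. For fixed $M$, computing $\hat{\mathcal G}$ therefore takes
$$O\{p^2L(n+L)\log(2L/\eta)\}$$
operations. Finally, let $\hat\Omega$ maximize the Gaussian likelihood under the zero and equality constraints in $\hat{\mathcal G}$. This refit is a convex problem.

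## 4 Theory

### 4.1 The oracle estimator and the pooled resolution

**Definition 1 (Oracle estimator).** The oracle estimator $\hat\Omega^o$ maximizes the Gaussian likelihood under the zero and equality constraints in $\mathcal G^0$.

These are the constraints used in [20] when $\mathcal U$ is consistent in their sense.

**Assumption 1 (Conditioning).** All eigenvalues of each $\Sigma_l$ lie in $[1/M,M]$. Each observation $X$ satisfies $\mathbb E\exp\{u^T(X-\mathbb EX)\}\le\exp(M\|u\|^2/2)$ for all $u$.

For Gaussian data the second requirement follows from the first.

**Assumption 2 (Pooled resolution).** True values at adjacent nodes of $\mathcal U$ are equal or differ by at least $\eta$. Every nonzero cluster satisfies $\sqrt{|K|}\,|\omega_K^0|\ge\eta$.

### 4.2 Non-asymptotic probability error bounds

**Theorem 1.** *There are constants $C_1,C_0,c_0$ such that the following holds for every $\mathcal U$. Under Assumptions 1 and 2, if*
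$$n\ge C_0\Big\{\frac{\alpha\log(pL)}{\eta^2}+\log^2L\Big\},\tag{5}$$
*then, with probability at least $1-\exp(-c_0n\eta^2/\alpha)$, we have $\hat{\mathcal G}=\mathcal G^0$, and the final vector $y$ of every column satisfies*
$$|\langle y-\theta^0,u_I\rangle|\le\eta/8\tag{6}$$
*whenever $I$ is a cluster or a single off-diagonal coordinate. For Gaussian data, $\hat\Omega^o$ exists and is unique almost surely, and*
$$\mathbb P(\hat\Omega\ne\hat\Omega^o)\le\exp(-c_0n\eta^2/\alpha).$$

For $\alpha\le2$ this gives (2), since (2) is trivial when $n\eta^2$ is below a constant multiple of $\log(pL)$.

The true numbers of edges and changes are not inputs, and any lower bound on the resolution may serve as $\eta$. When $\alpha\le 2$ and $\eta$ is taken of order $\{\log(pL)/n\}^{1/2}$, (6) estimates each cluster value to order $\{\log(pL)/(n|K|)\}^{1/2}$.

The matching lower bound is a standard testing argument.

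**Theorem 2.** *For every $\mathcal U$, every $\eta\le1$ and every estimator $\tilde{\mathcal G}$, the supremum of $\mathbb P(\tilde{\mathcal G}\ne\mathcal G^0)$ over Gaussian models satisfying Assumptions 1 and 2 is at least*
$$\max\Big\{\frac14e^{-n\eta^2},\ 1-\frac{n\eta^2+\log2}{\log(d+1)}\Big\}.$$
*If $\mathcal U$ is serial or complete, the same bound with $d$ replaced by $p(p-1)/2$ holds over models with $\Omega_1^0=\dots=\Omega^0_L$.*

For serial and complete graphs, the exponent in Theorem 1 thus has the optimal order. The minimax sample size has order $\log(pL)/\eta^2$ whenever $\eta^2\log^2L\le\log(pL)$.

To compare directly with (1), recall that
$$C_{\min}=\inf_\Omega\frac{-\log\{1-h^2(\Omega,\Omega^0)\}}{\max(|A^0\setminus A(\Omega)|,1)}.$$
Here $h$ is the Hellinger distance for one observation from each sample, $A(\Omega)$ is the off-diagonal support, and $A^0=A(\Omega^0)$. The infimum is over wrong structures with no more nonzero entries, and no more unequal neighbors, than the truth. Let $\eta_{\min}$ be the minimum of 1, the smallest nonzero $|\omega^0_{jkl}|$, and the smallest nonzero absolute difference across an edge of $\mathcal U$. Assumption 2 always holds with $\eta=\eta_{\min}$.

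**Corollary 1 (No pooling).** *Under Assumption 1, run Algorithm 1 on each sample separately with $\eta=\eta_{\min}$. Declare neighbors in $\mathcal U$ equal when their final values differ by at most $\eta/4$. Then, for every $\mathcal U$, the error probability is at most*
$$\exp\{-cn\eta_{\min}^2+C\log(pL)\}.$$
*If the data are Gaussian, $d_0\ge1$ and $\mathcal U$ is serial or complete, then $C_{\min}\le C\eta_{\min}^2$.*

Up to constants, this is (1) with $\log S^*$ deleted. For Gaussian data, an unpooled bound of this kind is close to what nodewise variable selection [19] and refitting provide. Theorem 1 goes further, because it applies when the individual samples cannot identify their own graphs.

### 4.3 An illustrative example

Let $L=p$, let $\mathcal U$ be complete, and take Gaussian data with
$$\Omega^0_l=I+B+\tfrac14D_l.$$
Here $B$ is symmetric with zero diagonal, has entries in $\{0,\pm(8\sqrt p)^{-1}\}$, and satisfies $\|B\|\le1/2$. Random signs meet the norm bound with high probability even on a dense support. Each $D_l$ is the adjacency matrix of a matching, and no pair is matched for more than $L/2$ values of $l$.

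The assumptions hold with $M=4$ and $\eta=1/12$. The degrees can be of order $p$, the number of nonzero entries of order $p^3$, and the number of departures from $I+B$ of order $p^2$. Yet Theorem 1 recovers every zero and every equality from $O(\log^2p)$ observations per graph. A single sample needs order $p$ observations to detect even one specified entry of $B$.

## 5 Discussion

For well-conditioned matrices compared along a serial or a complete graph, the sample size for exact recovery is governed by the pooled resolution and $\log(pL)$, up to an additive $\log^2L$. We do not know whether that term, or the factor $\alpha$ for other graphs, can be removed from Theorem 1.

Our bounds concern Algorithm 1 followed by a refit. They make no claim about the global maximizer in [20], or about the general likelihood families considered there. The constants have not been optimized, and we have not studied the method numerically.

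## 6 Appendix

Fix a column $j$. Let $V$ be spanned by its diagonal coordinates and by the vectors $u_K$ of its nonzero clusters. Then $\theta^0\in V$. By Assumption 2, the $l$th diagonal block of $P_V$ has trace
$$1+\sum_{K\text{ nonzero, meeting layer }l}\frac1{|K|}\le1+\frac{\|\theta^0_l\|^2}{\eta^2}\le\ell:=1+\frac{M^2}{\eta^2}.\tag{7}$$
This bound takes the place of a degree condition.

Put
$$\varrho=1-M^{-2},\quad\beta=\frac1{8M^3},\quad\delta=\frac{\beta}{2(3+\sqrt{1+2J})},\quad\sigma=\delta\lambda,$$
so that $\lambda=\beta\eta/(100\sqrt\alpha)$. Let $A$ be block diagonal with blocks $I-\Sigma_l/M$, and define
$$\Phi(\theta)=A\pi(\theta)+M^{-1}(e_j,\dots,e_j).$$
This map is a $\varrho$-contraction with fixed point $\theta^0$. For a subspace $W$, let $\theta^W$ be the fixed point of $P_W\Phi$. Write $P_W^\perp=I-P_W$ and $D(W)=\|P_W^\perp\theta^0\|$.

We first prove five lemmas.

**Lemma 1.** *With $v=\Phi(\theta^W)$,*
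$$\|v-\theta^0\|\le\|\theta^W-\theta^0\|\le MD(W),\qquad\|P_W^\perp(v-\theta^0)\|\le\varrho D(W).$$

**Proof:** Since $\theta^W=P_Wv$,
$$\|\theta^W-\theta^0\|^2=\|P_W(v-\theta^0)\|^2+D(W)^2.$$
Also $\|v-\theta^0\|\le\varrho\|\theta^W-\theta^0\|$. Hence $(1-\varrho^2)\|\theta^W-\theta^0\|^2\le D(W)^2$, and $1-\varrho^2\ge M^{-2}$ gives the first claim. For the second, subtract $\|P_W(v-\theta^0)\|^2$ from both sides of
$$\|v-\theta^0\|^2\le\varrho^2\{\|P_W(v-\theta^0)\|^2+D(W)^2\}.\qquad\square$$

A random vector $f$ *has proxy* $s^2$ if $\mathbb Ee^{\langle u,f\rangle}\le e^{s^2\|u\|^2/2}$ for all $u$. For a fixed matrix $Q$ with $\|Q\|\le1$, such a vector satisfies
$$\mathbb E\exp\{\|Qf\|^2/(4s^2)\}\le\exp(\|Q\|_F^2/2).\tag{8}$$
Indeed, as in [6], introduce an independent standard Gaussian vector $g$. The left side equals $\mathbb E\exp\{\langle g,Qf\rangle/(\sqrt2s)\}$, which is at most $\mathbb E\exp(\|Q^Tg\|^2/4)$. Now use $(1-z/2)^{-1/2}\le e^{z/2}$ on $[0,1]$.

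**Lemma 2.** *Suppose $m\ge C_2(\eta^{-2}+\log L)$ for a sufficiently large $C_2$. Let $W$ be a fixed subspace with $\dim(V+W)\le\dim V+r$. Then*
$$Y(W)=\Phi(\theta^W)+\zeta+z,$$
*where $\zeta$ has proxy $C/n$. For every $x>0$, with probability at least $1-e^{-x}$,*
$$\|z\|\le\delta D(W)+C\sqrt{\frac{T(r+2)+x}{n}}+C\sqrt L(\varrho^T+e^{-cm}).$$
*The constants do not depend on $C_1$.*

**Proof:** *One batch.* Fix a layer, a vector $v$ with $\|v\|\le3M$, and a unit vector $u$. Let $Z=u^TSv\,\mathbb I(v^TSv\le18M^3)$, where $S=S_{t,l}$.

Since $v^T\Sigma_lv\le9M^3$, Bernstein's inequality [16] shows that the indicator vanishes with probability at most $2e^{-cm}$. By Cauchy–Schwarz, $|\mathbb EZ-u^T\Sigma_lv|\le Ce^{-cm}$. Moreover,
$$\mathbb P(|Z-u^T\Sigma_lv|>a)\le Ce^{-cma^2}\qquad\text{for all }a>0.$$
For $a$ below any fixed constant, this follows from Bernstein's inequality and the bound on the indicator. For larger $a$, the inequality $Z^2\le18M^3u^TSu$ forces $u^TSu\ge ca^2$, and the linear regime of Bernstein's inequality applies. Thus $Z-\mathbb EZ$ has proxy $C/m$.

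The iterate $w_t$ depends only on earlier batches, and the samples are independent. Therefore
$$\Phi_t(w_t)=\Phi(w_t)+\xi_t+b_t,\qquad\|b_t\|\le C\sqrt Le^{-cm},$$
where $\xi_t$ has proxy $C/m$ conditionally on earlier batches. By successive conditioning, the stacked vector $(\xi_t)_{t<2T}$ has proxy $C/m$.

*The linear part.* Define $f_0=0$ and $f_{t+1}=P_W(Af_t+\xi_t)$. The vector $f=(f_t)_{t<2T}$ is the image of $(\xi_t)$ under a fixed linear map of norm at most $(1-\varrho)^{-1}$. It therefore has proxy $s^2=C/m$. Likewise,
$$\zeta=\frac1T\sum_{t=T}^{2T-1}(Af_t+\xi_t)$$
has proxy $C/(mT)\le 8C/n$.

*Large layers.* Put $\epsilon=\delta/(4M^3)$, $h_{t,l}=(\|f_{t,l}\|-\epsilon)_+$ and $H^2=\sum_{t,l}h_{t,l}^2$. As $\mathcal S$ ranges over sets of pairs $(t,l)$,
$$H^2\le\max_{\mathcal S}\big(\|f_{\mathcal S}\|^2-\epsilon^2|\mathcal S|\big).$$
Each $f_t$ lies in $V+W$. Hence $f_{\mathcal S}=Qf$, where $Q$ applies $P_{V+W}$ at each time and then restricts to $\mathcal S$. By (7), $\|Q\|_F^2\le\ell|\mathcal S|+2Tr$. Summing (8) over $\mathcal S$ gives
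$$\mathbb Ee^{H^2/(4s^2)}\le e^{Tr}\big\{1+e^{\ell/2-\epsilon^2/(4s^2)}\big\}^{2TL}\le e^{T(r+2)},\tag{9}$$
because the condition on $m$ ensures $\epsilon^2/(4s^2)\ge\ell/2+\log L$.

*The nonlinear part.* Let $\nu_t=\pi(\theta^W+f_t)-\pi(\theta^W)-f_t$. Its $l$th layer has norm at most $2\|f_{t,l}\|$. That layer vanishes if both $\|\theta_l^W-\theta_l^0\|\le M$ and $\|f_{t,l}\|\le M$. Considering the two ways in which this can fail gives
$$\|\nu_{t,l}\|\le2\epsilon\|\theta^W_l-\theta^0_l\|+4h_{t,l}.$$
By Lemma 1, $\|\nu_t\|\le2\epsilon MD(W)+4\|h_t\|$.

Set $z_t=\Phi_t(w_t)-\Phi(\theta^W)-Af_t-\xi_t$. Then
$$z_t=A\{\pi(w_t)-\pi(\theta^W+f_t)\}+A\nu_t+b_t,\qquad w_{t+1}-\theta^W-f_{t+1}=P_Wz_t.$$
It follows that
$$\|z_t\|\le\varrho^{t+1}\|\theta^W\|+\sum_{i\le t}\varrho^{t-i}(\|\nu_i\|+\|b_i\|).$$
Lemma 1 gives $\|\theta^W\|\le C\sqrt L$. Since $z$ is the average of $z_t$ over $T\le t<2T$,
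$$\|z\|\le4M^3\epsilon D(W)+CH/\sqrt T+C\sqrt L(\varrho^T+e^{-cm}).$$
Markov's inequality applied to (9) completes the proof. □

Call an off-diagonal coordinate $a$ *bad* for $y$ if $|y_a-\theta^0_a|>\eta/8$, and *good* otherwise. For real $r\ge1$, let $\mathcal P_r$ be the set of layouts of all vectors with at most $r/\alpha$ bad coordinates. This set is deterministic. It contains the layout of $\theta^0$, whose lists are the clusters.

**Lemma 3.** *We have $|\mathcal P_r|\le N^{8r}$. If $y$ has $k$ bad coordinates, then in its layout:*

*(i) at most $4\alpha k$ clusters are not lists;*

*(ii) at most $2\alpha k$ lists are not clusters;*

*(iii) $\theta^0$ changes value at most $6\alpha k$ times along the lists.*

**Proof:** The children of a node $a$ in a depth-first forest are pairwise non-adjacent in the kept graph. Those with values in $[y_a,y_a+\eta/4]$ are therefore pairwise non-adjacent in $\mathcal U$, and so are those with values in $[y_a-\eta/4,y_a]$. Thus the forest has degree at most $2\alpha+1\le3\alpha$.

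An edge with two good endpoints is kept exactly when their true values agree. Deleting edges outside the forest does not alter the search. The layout is therefore determined by the bad coordinates and their forest neighbors. Writing $k_r=\lfloor r/\alpha\rfloor$, we obtain $|\mathcal P_r|\le(N+1)^{4\alpha k_r}\le N^{8r}$.

A cluster containing neither a bad coordinate nor a forest neighbor of one is a list. This gives (i).

At most $k$ lists contain a bad coordinate. Any other list that is not a cluster is a component left when the bad coordinates are removed from some cluster. It is adjacent to a bad coordinate of that cluster. Distinct such components of one cluster are mutually non-adjacent, so each bad coordinate accounts for at most $\alpha$ of them. This gives (ii).

The forest paths between consecutive list elements use each forest edge at most twice in total. A forest edge across which $\theta^0$ changes has a bad endpoint, and there are at most $3\alpha k$ such edges. This gives (iii). □

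We use two families of subspaces, both increasing in $r$:

- $\mathcal F_r$ consists of the spans of at most $r$ vectors $u_I$, where the $I$ are intervals of one layout in $\mathcal P_r$.
- $\mathcal W_r$ consists of the subspaces obtained from the generators of $V$ by deleting at most $r$ clusters and adding at most $r$ intervals of one layout in $\mathcal P_r$.

A layout has at most $N^2$ intervals, so each family has at most $N^{13r}$ members. Write $y\approx_Rv$ if
$$\|P_F(y-v)\|\le R+\sigma\sqrt{r'}\qquad\text{for all }r'\ge1,\ F\in\mathcal F_{r'}.$$

**Lemma 4.** *Suppose $\eta>1/N$ and (5) holds, with $C_1$ and then $C_0$ sufficiently large. With probability at least $1-e^{-cn\eta^2/\alpha}$, simultaneously for all $r\ge1$ and $W\in\mathcal W_r$,*
$$Y(W)\approx_{\delta D(W)+\sigma\sqrt r}\Phi(\theta^W).\tag{10}$$

**Proof:** Since $\alpha\le L$, we have $\sigma\ge c\eta/\sqrt L$. Choose $C_1$ so that the term $C\sqrt L\varrho^T$ in Lemma 2 is at most $\sigma/4$. Then $T\le C\log N$, and
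$$T(\eta^{-2}+\log L)\le C(\eta^{-2}\log N+\log^2L).$$
For large $C_0$, the ratio $m/(\eta^{-2}+\log L)$ is thus as large as we wish. Lemma 2 applies, and its term $C\sqrt Le^{-cm}$ is also at most $\sigma/4$.

It suffices to consider integers $r,r'$. Put $x=c_1n\sigma^2$ for a small constant $c_1$. Increasing $C_0$ ensures $x\ge\max(T,52\log N)$. For fixed $W\in\mathcal W_r$, Lemma 2 gives
$$\|z\|\le\delta D(W)+C\sqrt{rx/n}+\sigma/2$$
except with probability $e^{-rx}$. For fixed $F\in\mathcal F_{r'}$, (8) gives
$$\|P_F\zeta\|\le C\sqrt{(r+r')x/n}$$
except with probability $e^{-(r+r')x}$. For small $c_1$, these inequalities imply (10). Summing the failure probabilities over $r,r',W,F$ gives at most $Ce^{-x/2}$, which proves the lemma. □

**Lemma 5.** *Suppose (10) holds for all $r\ge 1$ and $W\in\mathcal W_r$. If a cycle of Step 2 starts with $y\approx_R\theta^0$ and $R\ge\lambda$, it ends with $y\approx_{R/2}\theta^0$.*

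**Proof:** *Part a) of the cycle.* Put $r_0=R^2/\lambda^2$. Let $k$ be the number of bad coordinates, and $k'$ the number of clusters $K$ with $|\langle y-\theta^0,u_K\rangle|\ge\eta/2$. Apply $y\approx_R\theta^0$ to the span of those coordinates and to the span of those clusters. This gives
$$\eta\sqrt k/8\le R+\sigma\sqrt k,\qquad\eta\sqrt{k'}/2\le R+\sigma\sqrt{k'}.$$
Since $\sigma\le\eta/16$, we have $k\le256R^2/\eta^2$ and $k'\le16R^2/\eta^2$. Thus $q=8\alpha k+k'$ satisfies
$$\lambda\sqrt q\le\beta R/2,\qquad2q\le r_0.\tag{11}$$

A list that is a cluster receives the wrong label only if it is counted in $k'$. By Lemma 3, the layout belongs to $\mathcal P_{r_0}$, and the initial model $W_0$ belongs to $\mathcal W_{r_0}$.

Every refinement $W$ of $W_0$ has a refinement $W^*$ that contains $\theta^0$ and has dimension at most $\dim W+q$. To obtain it, activate the remaining lists on which $\theta^0$ is not identically zero, and cut wherever $\theta^0$ changes. This takes at most $2\alpha k+k'$ activations and $6\alpha k$ cuts.

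*One refinement.* Let $W$ refine $W_0$, and suppose $y'\approx_{R'}v$. Put $W^+=\operatorname{Ref}(W,y')$, $h=\dim W^+-\dim W$, and
$$\Gamma=\|P_W^\perp(v-\theta^0)\|+R'+(\beta/2+\delta)R.$$
We claim that
$$D(W^+)\le\Gamma,\qquad(1-\sqrt2\delta)\lambda\sqrt h\le\Gamma.\tag{12}$$

Let $\widetilde W$ have the active lists and cuts of both $W^+$ and $W^*$. Define the orthogonal projections
$$\Pi_1=P_{\widetilde W}-P_{W^+},\qquad\Pi_2=P_{\widetilde W}-P_{W^*}.$$
Their ranks are at most $q$ and $h$, respectively. Comparing $W^+$ with $\widetilde W$ and with $W^*$ in (4) yields
$$\|\Pi_1y'\|^2\le\lambda^2q,\qquad\lambda^2h\le\lambda^2q+\|\Pi_2y'\|^2.\tag{13}$$

A refinement that adds $i$ dimensions creates at most $2i$ new intervals of constancy. Their span contains the range of the corresponding difference of projections. Both $\Pi_1$ and $\Pi_2$ annihilate $W$, so for $i=1,2$,
$$\|\Pi_i(y'-\theta^0)\|\le\|P_W^\perp(v-\theta^0)\|+R'+\sigma\sqrt{\max(r_0,\,2\operatorname{rank}\Pi_i)}.$$
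Now $\|\Pi_1\theta^0\|=D(W^+)$, $\Pi_2\theta^0=0$ and $\sigma\sqrt{r_0}=\delta R$. Together with (11) and (13), this proves (12).

In particular, $\Gamma\le9R/8$ implies $h\le2r_0$. Also, $W^+$ is spanned by $W$ and $h$ intervals, namely the newly active lists and the initial segments ending at new cuts.

*Part b) of the cycle.* Let $W_1,\dots,W_J$ be the successive models. We show by induction that
$$W_i\in\mathcal W_{(1+2i)r_0},\qquad D(W_i)\le(\varrho^{i-1}+M^2\beta)R\le9R/8.\tag{14}$$
For $i=1$, apply (12) with $v=\theta^0$ and $R'=R$.

Given (14) for some $i\le J$, (10) yields $Y(W_i)\approx_{R'}\Phi(\theta^{W_i})$ with
$$R'=\delta(2+\sqrt{1+2J})R=(\beta/2-\delta)R.$$
By Lemma 1, the next refinement has
$$\Gamma\le\varrho D(W_i)+\beta R\le(\varrho^i+M^2\beta)R.$$
Then (12) gives (14) for $i+1$.

Finally, Lemma 1 shows that $Y(W_J)\approx_{R''}\theta^0$, where
$$R''=MD(W_J)+\beta R/2\le(M\varrho^{J-1}+1/8+1/16)R.$$
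The choice of $J$ gives $M\varrho^{J-1}\le1/4$, so $R''\le R/2$. □

**Proof of Theorem 1:** Suppose first that $\eta>1/N$. The initial vector satisfies $0\approx_{M\sqrt L}\theta^0$. On the event of Lemma 4, repeated use of Lemma 5 gives $y\approx_\lambda\theta^0$ at the end of Step 2. Since $\lambda+\sigma\le\eta/8$, (6) follows. The union bound over the $p$ columns is absorbed by (5).

Suppose next that $\eta\le1/N$. Let $\Sigma_l+E_l$ be the matrix inverted in Step 1, and put $x=c_2n\eta^2$. The covariance concentration inequality for sub-Gaussian vectors [16] gives $\max_l\|E_l\|^2\le C(p+x)/n$, except with probability $2Le^{-x}$. By (5) and $pL\eta\le1$, on this event
$$\sqrt L\max_l\|E_l\|^2\le C(C_0^{-1}+c_2)\eta.$$
For small $c_2$ and large $C_0$, the inverses exist and
$$y_l-\theta_l^0=-\Omega_l^0E_l\Omega_l^0e_j+O(\|E_l\|^2).$$
The remainders contribute at most $\eta/16$ to (6). For each $I$, Bernstein's inequality bounds the contribution of the linear terms by $\eta/16$, except with probability $2e^{-cn\eta^2}$. A union bound over at most $2N$ sets per column proves (6).

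In either case, (6) says that no coordinate is bad, so the lists in Step 3 are the clusters. It also gives $|\langle y,u_K\rangle|\ge7\eta/8$ on nonzero clusters and $|\langle y,u_K\rangle|\le\eta/8$ on zero clusters. Hence $\hat{\mathcal G}=\mathcal G^0$.

It remains to show that the oracle estimator exists for Gaussian data. The sample covariance matrix of sample $l$ can be written as $Z_l^TZ_l/n$, where the $(n-1)\times p$ matrices $Z_l$ have a joint density.

Spread unit mass from each generator of $V$ evenly over the layers it meets. By (7), each layer receives at most $\ell\le n-1$. Hall's theorem therefore assigns each generator to one of its layers, with at most $n-1$ generators per layer. If the rows of $Z_l$ include the coordinate vectors of the generators assigned to layer $l$, then $\theta\mapsto(Z_l\theta_l)_l$ is injective on $V$. Some maximal minor of this map is thus a nonzero polynomial in the $Z_l$. The map is consequently injective almost surely, for every column.

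It follows that no nonzero tuple of positive semidefinite matrices $B_l$ satisfying the oracle constraints has $\sum_l\operatorname{tr}(Z_lB_lZ_l^T)=0$. By compactness, this sum is at least a positive multiple of $\sum_l\operatorname{tr}B_l$ on that cone. The log-likelihood therefore attains its maximum, which is unique by strict concavity. On the event $\hat{\mathcal G}=\mathcal G^0$, the refit equals this maximizer. □

**Proof of Theorem 2:** Take as a baseline $\Omega_l=2I$ for all $l$. For each of the $d$ nodes of $\mathcal U$, form an alternative by setting that entry and its transpose to $\eta$. These $d+1$ models satisfy both assumptions and have distinct structures.

With $a=\eta/2$, the Kullback–Leibler divergence of an alternative from the baseline is
$$\frac n2\Big\{\frac2{1-a^2}-2+\log(1-a^2)\Big\}\le\frac{na^2}{1-a^2}\le n\eta^2.$$
The two bounds follow from the Bretagnolle–Huber inequality and Fano's inequality [15].

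For the last claim, set one pair to $\eta/\sqrt L$ in all $L$ matrices. The divergence is again at most $n\eta^2$. □

**Proof of Corollary 1:** We may assume $n\eta^2\ge C_0\log p$, since otherwise the bound is trivial. Apply Theorem 1 with $L=1$ to each sample. Except with probability $Le^{-c_0n\eta^2}$, all supports are correct and all off-diagonal values are within $\eta/8$ of the truth. The equality decisions are then correct as well.

For the second claim, note that $-\log(1-h^2)$ is at most the Kullback–Leibler divergence. When all eigenvalues lie in $[1/(2M),2M]$, it is therefore at most $C\sum_l\|\Omega_l-\Omega^0_l\|_F^2$. We choose an alternative in each of three cases.

If $\eta_{\min}>1/(2M)$, delete all off-diagonal entries. The ratio defining $C_{\min}$ is at most $C\le4M^2C\eta^2_{\min}$.

If $\eta_{\min}\le1/(2M)$ is the magnitude of a nonzero cluster $K$, set that cluster to zero. The numerator is at most $C|K|\eta_{\min}^2$, and the denominator is $|K|$.

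Otherwise $\eta_{\min}\le1/(2M)$ is the difference between two adjacent nonzero values. Give the endpoint in the smaller cluster the value of the other endpoint. The support is unchanged, and on a serial or complete graph the number of unequal neighbors does not increase. The numerator is at most $C\eta_{\min}^2$.

Each alternative is feasible and has a wrong structure, which proves the claim. □
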